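\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hd}{\mathcal{H}_\delta}
\newcommand{\FA}{\mathrm{FA}}
\newcommand{\IV}{\mathrm{IV}}

\begin{document}
\title{A Zeno-Free Hybrid Systems Model for Analytic Mechanical Systems\\ with Independent Frictionless Contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hybrid models of rigid bodies with plastic impact describe a behavior as a sequence of contact modes. That sequence can become infinite in finite time, the Zeno phenomenon. Johnson, Burden and Koditschek proposed to suppress it by changing only the logic that selects the next mode, and obtained a partial result for two contacts. In this paper we give a selection rule that removes every Zeno execution, for analytic systems with nonsingular inertia, forces of at most linear growth, and any number of independent frictionless contacts. Slow impacts keep all touching contacts, and liftoff waits while some gap would close within a time $\delta$ at its present speed. The rule uses no clock, allows no penetration, and creates no energy. The number of transitions is bounded uniformly over compact sets of initial states and times, so the flow is subanalytic there. The rule lets a contact pull, and we show that a Zeno-free plastic model must sometimes do so. In particular the original pseudo-impulse model can be Zeno on an open set with only two contacts. As $\delta\to0$, every limit of executions solves the rigid contact problem with nonnegative reactions. It is Moreau's plastic solution, through any accumulation of impacts, provided that at each impact of that solution one contact strikes and all other touching contacts are persistent and strictly loaded.
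\end{abstract}

\section{Introduction}

A hybrid model lets one reason about a robot by listing the contact modes it visits and composing the smooth maps attached to them. \citet{JBK} built such a model from familiar mechanical idealizations and showed, under stated assumptions, that it is deterministic and non-blocking. Their executions may still take infinitely many transitions in finite time, as a rocking block does when it settles. Then there is no finite list to reason about, and an event-driven simulation never passes the accumulation time.

Their remedy, the \emph{pseudo-impulse}, keeps the domains, vector fields and reset maps of the mechanical model and alters only the choice of the next mode. They proved that with two contacts it rules out Zeno limits at which a contact force is positive. They asked whether the remaining case can occur, and what happens with more contacts \citep[Thm.~11, Sec.~4.5]{JBK}. Behind both questions lies a more basic one. Can mode selection alone make multi-contact dynamics finite while remaining faithful to rigid body mechanics? We show that it can for analytic systems with independent frictionless contacts.

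The remainder of this section lists the contributions and reviews earlier work. Section~\ref{sec:model} states the assumptions, exhibits the obstruction, and introduces the selection rule. Section~\ref{sec:hybrid} defines the hybrid system and proves its properties. Section~\ref{sec:disc} discusses their scope and Section~\ref{sec:conc} concludes. Supporting proofs are in the Appendix.

\subsection{Contributions of the Paper}

Under Assumptions~\ref{ass:rigid} and~\ref{ass:contact} we define a hybrid system $\Hd$ whose guards depend on a time scale $\delta$. It is deterministic and non-blocking (Theorem~\ref{thm:consistent}).

The central result is a bound, uniform on compact sets and independent of $\delta$, on the number of events in a time window of length $\delta/2$ that contains no fast impact (Theorem~\ref{thm:window}). It requires no transversality, no condition on the angles between constraints, and no sign condition on the contact forces. Hence $\Hd$ has no Zeno execution (Theorem~\ref{thm:nonzeno}). A compact set of initial states produces only finitely many contact words over a finite horizon, and the flow is piecewise analytic (Corollary~\ref{cor:tame}).

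The rule permits tensile contact forces. Theorem~\ref{thm:wedge} shows that these cannot be avoided altogether. It also answers the first question above, since it gives pseudo-impulse executions that are Zeno with negative limiting forces.

Finally, every limit of executions as $\delta\to0$ has nonnegative reactions and dissipative impacts. It equals the classical plastic solution when the impacts of that solution are \emph{simple} (Definition~\ref{def:simple}), however they accumulate (Theorem~\ref{thm:conv}).

\subsection{Reader's Guide}

\begin{itemize}
\item The model is specified by Sections~\ref{sec:setup}--\ref{sec:comp}, \ref{sec:rule} and~\ref{sec:system}.
\item The proof of Theorem~\ref{thm:window} is in Sections~\ref{sec:coords} and~\ref{sec:zeno}.
\item The relation to classical mechanics is treated in Sections~\ref{sec:wedge} and~\ref{sec:conv}.
\end{itemize}

\subsection{Relation to Prior Literature}

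\subsubsection{Numerical Simulation Methods}

Event-driven simulators commonly treat slow impacts by a velocity threshold \citep{Brogliato}. We know of no earlier proof that a state-based rule of this kind terminates for general multi-contact systems, and by Theorem~\ref{thm:wedge} a threshold alone does not. Time-stepping schemes pass through accumulations because they do not resolve individual events, and they have their own convergence theory \citep{Stewart,Maury,Paoli}. Our linear prediction of the gaps is borrowed from those schemes, but it is used here only to decide whether liftoff is allowed.

\subsubsection{Hybrid Dynamical Systems}

Zeno executions can be removed by adding a timer or by thickening the guards \citep{Johansson,Burden}. These constructions add state in order to keep transitions apart. In $\Hd$ there is no added state and transitions may be arbitrarily close, so finiteness has to come from the mechanics. Executions can also be continued past a Zeno point \citep{Ames}, and \citet{OrAmes} give truncations with error guarantees for a single constraint. \citet{Baranyai} study chattering with several contact points.

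Non-Zeno theorems are known for classes of systems without impacts \citep{Sussmann,ShenPang}. Sussmann's uniform bound for piecewise analytic vector fields is a precedent for our use of analyticity. For systems with impacts, \citet{PaceBurden} prove piecewise differentiability of the flow under hypotheses that include finiteness of the set of mode sequences.

\subsubsection{Impact Mechanics}

The plastic impact law is due to \citet{Moreau}, and well-posedness for analytic data to \citet{Ballard}. We use Ballard's theorem to identify limits. Three other ideas are adapted below. Lemma~\ref{lem:gauss} is the termination argument of dual active-set methods \citep{Goldfarb}. Lemma~\ref{lem:jumps} is a forced version of the displacement bounds of \citet{Gunturk} for products of projections. Appendix~\ref{app:quiet} passes to a motion without dissipation by compactness, as \citet{Halm} do for frictional impact.

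\section{Modeling Assumptions}\label{sec:model}

\subsection{Setup and Notation}\label{sec:setup}

The state is $\xi=(q,v)\in T\Q$.

\begin{assumption}[Analytic Rigid Bodies]\label{ass:rigid}
The configuration space $\Q$ is a connected analytic manifold, and the inertia tensor $M$ is a complete analytic Riemannian metric. The applied force $f(q,v)$ is analytic, does not depend on the contact mode, and satisfies $|f|\le c\,(1+|v|+\operatorname{dist}(q_0,q))$ for some $c$ and $q_0$, in the norms given by $M$.
\end{assumption}

\begin{assumption}[Independent Frictionless Contacts]\label{ass:contact}
The constraints are $a_i(q)\ge0$, $i=1,\dots,n$, with each gap $a_i$ analytic. At every feasible $q$ the differentials $A_i=Da_i$ of the vanishing gaps are linearly independent. Contact $i$ exerts reactions only along $A_i$, and only when $a_i=0$.
\end{assumption}

Write $u_i=A_iv$. Contact $i$ \emph{touches} if $a_i=0$, and is \emph{closed} if $a_i=u_i=0$. The corresponding sets are $\I(q)$ and $\C(\xi)$. A feasible state is \emph{admissible} if $u_i\ge0$ for all $i\in\I(q)$, and is an \emph{impact state} otherwise.

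The letter $c$ denotes constants that may change from line to line. Several proofs use a sequence of executions. We suppress its index, pass to subsequences without relabeling, and use $o(\cdot)$ and $\to$ for limits along it.

\begin{table}[t]
\centering
\begin{tabular}{ll}
\toprule
$\I,\ \C$ & Touching and closed contacts (\ref{sec:setup})\\
$b,\ G,\ \Lambda$ & Free gap acceleration, Delassus matrix, reaction measure (\ref{sec:dyn})\\
$D_J,\ F_J,\ R_J,\ \lambda_J$ & Domain, vector field, reset and contact force of mode $J$ (\ref{sec:dyn})\\
$\FA,\ \IV$ & Classical mode selections (\ref{sec:comp})\\
$\sigma,\ \delta,\ \gamma$ & New mode selection and its parameters (\ref{sec:rule})\\
$(x,u,\zeta)$ & Contact coordinates (\ref{sec:coords})\\
\bottomrule
\end{tabular}
\caption{Principal symbols and the sections that define them.}
\end{table}

\subsection{Continuous and Impulsive Dynamics}\label{sec:dyn}

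In coordinates, with $\tilde f=f+\frac12\partial_q(v^TMv)$, the equation of motion is
\begin{equation}\label{eq:motion}
\dot q=v,\qquad d(Mv)=\tilde f\,dt+A^Td\Lambda .
\end{equation}
The measure $\Lambda$ collects contact forces and impulses, with compression counted as positive. It follows that $du=b\,dt+G\,d\Lambda$, where $b(q,v)$ is analytic and $G=AM^{-1}A^T$.

A \emph{mode} is a set $J$ of contacts. Its domain is $D_J=\{a\ge0,\ a_J=0,\ u_J=0\}$. Its vector field $F_J$ is \eqref{eq:motion} with force $\lambda_J=-G_{JJ}^{-1}b_J$ on $J$ and no force elsewhere. The plastic reset $R_J$ fixes $q$ and projects $v$ orthogonally, with respect to $M$, onto $\ker A_J$. These are the objects of \citet{JBK} in the frictionless, nonsingular case.

\subsection{Complementarity}\label{sec:comp}

At an impact state, Moreau's law projects $v$ onto the cone $\{v:A_iv\ge0,\ i\in\I(q)\}$. Let $\IV(\xi)$ be the set of contacts closed after this projection. The projection equals $R_{\IV(\xi)}$, and its impulses are nonnegative.

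Selection at admissible states is also classical \citep{Lotstedt,Schaft,Ballard}. Appendix~\ref{app:fa} proves the form we need.

\begin{lemma}\label{lem:fa}
For each admissible $\xi$ there is exactly one $J\subseteq\C(\xi)$ such that, along the flow of $F_J$ from $\xi$ and for all small $t>0$, we have $\lambda_J\ge0$ and $a_k>0$ for every $k\notin J$.
\end{lemma}

Call this mode $\FA(\xi)$. At $\xi$ its force solves $0\le\lambda\perp b+G\lambda\ge0$ on the index set $\C(\xi)$.

A \emph{dissipative solution} is a feasible solution of \eqref{eq:motion} in which $v$ has locally bounded variation, each $\Lambda_i$ is nonnegative and supported where $a_i=0$, and $|v(t^+)|\le|v(t^-)|$ at every $t>0$. It is a \emph{Moreau solution} if its jumps obey Moreau's law. We use the following result of \citet{Ballard}.

\begin{quote}
Under Assumptions~\ref{ass:rigid} and~\ref{ass:contact}, fix any impact law that makes the velocity admissible by nonnegative impulses without increasing kinetic energy. Then there is exactly one solution with that law from each admissible state, and it exists for all $t\ge0$.
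\end{quote}

It follows that
\begin{equation}\label{eq:ballard}
\text{a dissipative solution follows the mode $\FA(q(t),v(t^+))$ for a while after each time $t$.}
\end{equation}
Indeed, append a free coordinate moving at unit speed, so that no state recurs. The jumps of the given solution then extend to an impact law. The flow in Lemma~\ref{lem:fa} has no jumps, so it is a local solution for the same law.

\subsection{The Pseudo-Impulse and an Obstruction}\label{sec:wedge}

The pseudo-impulse selects, at an impact, a mode between $\IV(\xi)$ and $\I(q)$. It therefore has no effect when only one contact touches.

\begin{theorem}\label{thm:wedge}
There is a system with two contacts, satisfying Assumptions~\ref{ass:rigid} and~\ref{ass:contact}, and a nonempty open set of initial states with the following property. Every motion from that set which has nonnegative reactions, and which is plastic at impacts where only one contact touches, has infinitely many impacts in finite time.
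\end{theorem}

\begin{proof}
Throw a unit mass upward into an inverted V of angle $60^\circ$, under gravity $2$. With the gaps as coordinates,
\[
b=\begin{pmatrix}1\\1\end{pmatrix},\qquad G=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.
\]
Suppose that just after an impact $a_1=u_1=0$, $u_2=-s<0$ and $a_2=\theta s^2$, with $0<\theta<1/20$. A nonempty open set of free-flight states leads to such an impact.

Contact 1 cannot pull, so it opens at once. Contact 2 strikes after a time $rs$, where $r=1-\sqrt{1-2\theta}<1/10$. At that moment $a_1=r^2s^2/2>0$, so the impact is plastic, with impulse $(1-r)s$. Afterward $u_1=rs-(1-r)s/2$. We are in the original situation with the contacts exchanged, and with
\[
s'=\frac{(1-3r)s}{2}\in\Big(0,\frac s2\Big),\qquad \theta'=\frac{2r^2}{(1-3r)^2}<\frac2{49}<\frac1{20}.
\]
The process repeats forever, and the flight times are summable.
\end{proof}

These are executions of the pseudo-impulse model for every value of its parameter. At their limit the force of the two-contact mode is $-G^{-1}b=(-2,-2)$. This is the case left open by \citet[Sec.~4.5]{JBK}.

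\subsection{The Holding Rule}\label{sec:rule}

The example shows that liftoff must sometimes be delayed. Fix $\gamma>0$ and let $\delta\in(0,1]$. An impact state is \emph{slow} if $|u_i|\le\gamma\delta$ for every touching contact, and \emph{fast} otherwise. An admissible state is \emph{clear} if
\begin{equation}\label{eq:clear}
a_k+\delta u_k\ge0\qquad\text{for every contact }k .
\end{equation}

\begin{definition}\label{def:sigma}
The \emph{holding rule} assigns to each feasible state the mode
\[
\sigma(\xi)=\begin{cases}
\IV(\xi)&\text{at a fast impact state},\\
\I(q)&\text{at a slow impact state},\\
\FA(\xi)&\text{at a clear state},\\
\C(\xi)&\text{at an admissible state that is not clear}.
\end{cases}
\]
\end{definition}

The first and third cases are classical. The other two keep every contact that is available.

\section{Hybrid Dynamics}\label{sec:hybrid}

Assumptions~\ref{ass:rigid} and~\ref{ass:contact} are in force for all results in this section.

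\subsection{The Holding System}\label{sec:system}

\begin{definition}
The \emph{holding system} $\Hd$ has domains $D_J$ and vector fields $F_J$. For $J'\ne J$, the guard from $J$ to $J'$ is $\{\xi\in D_J:\sigma(\xi)=J'\}$, and its reset is $R_{J'}$.
\end{definition}

An execution flows while it is outside the guards and resets as soon as it is in one. Its \emph{word} is its sequence of modes. Executions satisfy \eqref{eq:motion} with a signed measure $\Lambda$. An impact state becomes admissible after one reset, so we usually start from an admissible state $\xi_0$ in mode $\sigma(\xi_0)$.

\subsection{Consistency Properties}

\begin{theorem}\label{thm:consistent}
The system $\Hd$ is deterministic and non-blocking, and makes at most two transitions at any instant. Executions from a compact set remain, over a bounded time interval, in a compact set that does not depend on $\delta$.
\end{theorem}

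\begin{proof}
Contact forces do no work and resets do not increase $|v|$. The last assertion therefore follows from the growth bound, Gronwall's inequality and completeness.

The guards are disjoint. At an impact state the reset changes the velocity, so $\xi\notin D_{\sigma(\xi)}$ and a transition occurs. Its result is admissible. At an admissible state $\sigma(\xi)\subseteq\C(\xi)$, so at most one more transition, with identity reset, brings the mode to $J=\sigma(\xi)$.

For small $t>0$ the flow of $F_J$ then has $a_k>0$ for all $k\notin J$, and $\sigma=J$ along it. If $\xi$ is clear, this holds because Lemma~\ref{lem:fa} gives $\C=\FA=J$ at these times. If $\xi$ is not clear, it holds because the state remains not clear and the touching contacts outside $J$ have $u_k>0$. Since $D_J$ is closed, the same argument applies at the end of any time interval on which $\sigma=J$. Thus the flow either continues forever or reaches a guard at a first time.
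\end{proof}

An \emph{event} is a time $t>0$ at which a transition occurs. We write $\xi(t)$ and $J(t)$ for the state and mode after all transitions at $t$, and $\C(t)=\C(\xi(t))$. Every touching contact has $u_i(t^-)\le0$. So at an event other than a fast impact,
\begin{equation}\label{eq:nest}
J(t^-)\cup J(t)\subseteq\C(t)=\I(q(t)).
\end{equation}
Contact $i$ \emph{takes part} in such an event if $i\in\C(t)\setminus(J(t^-)\cap J(t))$. It is \emph{released} if $i\in\C(t)\setminus J(t)$, and $t$ is then a \emph{release time}. In the absence of fast impacts, three facts follow from the definitions.
\begin{itemize}
\item Some contact takes part in every event.
\item At a release time the state is clear and $J(t)=\FA(\xi(t))$.
\item Of two successive events in which a contact takes part, at least one releases it.
\end{itemize}

\subsection{Contact Coordinates}\label{sec:coords}

Let $B$ and $Z$ be disjoint subsets of $\I(q_*)$. Restrict the system to the manifold $\{a_B=0\}$, and choose analytic coordinates $(x,y)$ on it near $q_*$ with $x=a_Z$. Let $u=\dot x$, and let $\zeta$ consist of $y$ and its conjugate momenta. Then $(x,u,\zeta)$ are analytic coordinates for the state.

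An execution is \emph{in the $(B,Z)$ chart} during an interval if its position stays in a fixed compact coordinate box and every mode it visits lies between $B$ and $B\cup Z$. We then identify sets of contacts with their intersections with $Z$, and write $b,G$ for the data of the restricted system. The reactions act only on the momenta conjugate to $x$, so
\begin{equation}\label{eq:chart}
\dot x=u,\qquad du=b(x,u,\zeta)\,dt+G\,d\Lambda,\qquad\dot\zeta=Y(x,u,\zeta).
\end{equation}
Here $Y$ is analytic, $\zeta$ does not jump, and $\Lambda_i$ is concentrated where $u_i=0$. With $\|u\|^2=u^TG^{-1}u$ this gives
\begin{align}
d\|u\|^2&=\big(2u^TG^{-1}b+O(|\dot G||u|^2)\big)dt-\|\Delta u\|^2,\label{eq:energy}\\
d(G^{-1}u)&=\big(G^{-1}b+O(|\dot G||u|)\big)dt+d\Lambda.\label{eq:momentum}
\end{align}
The last term in \eqref{eq:energy} is the drop at an impact, and equals $|\Delta v|^2$. Constants in this subsection may depend on the chart and on a bound for the speed, but not on $\delta$.

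The first lemma explains the test \eqref{eq:clear}. After a clear time, a contact can touch soon only if the forces make it do so.

\begin{lemma}\label{lem:ballistic}
Let an execution be in a chart on $[t_0,t_1]$, where $t_1-t_0\le\delta/2$. Suppose that it is clear at $t_0$ and has at most $K$ events in $(t_0,t_1]$.
\begin{enumerate}
\item[(a)] If $i\in Z$ touches at some $t\in(t_0,t_1]$, then $|u_i(t_0)|\le c_K\int_{t_0}^t|b|$.
\item[(b)] For each vector $\beta\ge0$ there is $\eta=\eta(\beta,K)>0$ with the following property. Suppose $b=h\beta+r$ along the execution, where $h(t)>0$ is a scalar, and
\begin{equation}\label{eq:small}
|r(t_0)|\le\eta h(t_0),\qquad\int_{t_0}^t|r|\le\eta\int_{t_0}^th\quad(t_0\le t\le t_1).
\end{equation}
Then no contact with $\beta_i>0$ touches during $(t_0,t_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat both parts together, taking $\beta=0$ and $r=b$ in (a). Put
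\[
H(t)=\int_{t_0}^th,\qquad\rho(t)=\int_{t_0}^t|r|,\qquad e(t)=u(t)-u(t_0)-H(t)\beta .
\]
For $0<\tau\le\delta/2$, \eqref{eq:clear} and $x_i\ge0$ give $x_i(t_0)+\tau u_i(t_0)\ge\tau|u_i(t_0)|$. Hence if $|e|\le c\rho$ on $[t_0,t)$ and $x_i(t)=0$, integrating $u_i$ yields
\begin{equation}\label{eq:touch}
(t-t_0)|u_i(t_0)|+\beta_i\int_{t_0}^tH\le c\int_{t_0}^t\rho\le c\,(t-t_0)\rho(t).
\end{equation}

We claim that $|e|\le c_K\rho$ for as long as only contacts with $\beta_i=0$ touch after $t_0$. During a flow $\beta_J=0$, so $\lambda_J=O(|r|)$ and $\dot e=O(|r|)$. At an impact, \eqref{eq:touch} gives $|u_i(t^-)|\le2c\rho(t)$ for each touching contact, so the jump is at most a fixed multiple of $c\rho(t)$. Each event therefore multiplies the constant by a fixed factor. This proves the claim, and (a) follows from \eqref{eq:touch}.

For (b), the force of the mode $J=J(t_0)$ is nonnegative at $t_0$. Thus at that time
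\[
\lambda_J^TG_{JJ}\lambda_J=-\lambda_J\cdot b_J\le|\lambda_J||r| .
\]
So $\lambda_J=O(|r|)$ and $h\beta_J=-r_J-G_{JJ}\lambda_J=O(|r|)$. For small $\eta$ this forces $\beta_J=0$. The contacts with $\beta_i>0$ therefore have positive gaps just after $t_0$. At the first later time when one of them touches, the claim and \eqref{eq:touch} give $\beta_i\le c_K\eta$. This is impossible for small $\eta$.
\end{proof}

The second lemma explains why slow impacts keep every contact. Fix a positive definite matrix $G_*$ and any vector $\beta$. For $S\subseteq Z$, let $\lambda^S$ be the unique maximizer of
\[
\phi(\lambda)=-\beta\cdot\lambda-\tfrac12\lambda^TG_*\lambda
\]
over vectors $\lambda\ge0$ supported in $S$. It is characterized by $0\le\lambda\perp\beta+G_*\lambda\ge0$ on $S$.

\begin{lemma}\label{lem:gauss}
There is $\eta=\eta(G_*,\beta)>0$ with the following property. Let an execution be in a chart and have no fast impact during some interval. Suppose that at each release time $|G-G_*|\le\eta$ and $|b/h-\beta|\le\eta$ for some $h>0$. Then $\lambda^{J(t)}=\lambda^{\C(t)}$ at every event, and $\lambda^{J(t)}$ changes fewer than $2^n$ times.
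\end{lemma}

\begin{proof}
At an event without release, $J(t)=\C(t)$. At a release time the contact force divided by $h$ is the maximizer on $\C(t)$ for the data $(G,b/h)$. Maximizers depend continuously on the data, so for small $\eta$ this force is positive on the support of $\lambda^{\C(t)}$. That support then lies in $J(t)$, which proves the first assertion.

By \eqref{eq:nest}, $\phi(\lambda^{J(t)})\ge\phi(\lambda^{J(t^-)})$. By strict concavity the inequality is strict whenever the maximizer changes. There are at most $2^n$ possible values.
\end{proof}

Analyticity enters through a standard uniform Taylor estimate.

\begin{lemma}\label{lem:taylor}
Let a vector field and a vector-valued function $\varphi$ be analytic near a point. There are $p$, $c$ and $s_0>0$ such that, for every integral curve $\zeta$ starting close enough to the point, $\psi=\varphi\circ\zeta$ satisfies
\[
|\psi^{(p+1)}(s)|\le c\max_{j\le p}|\psi^{(j)}(0)|\qquad(|s|\le s_0).
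\]
\end{lemma}

\begin{proof}
The ring of analytic germs is Noetherian. So for some $p$ the components of the Lie derivative $\mathcal L^{p+1}\varphi$ lie in the ideal generated by those of $\varphi,\dots,\mathcal L^p\varphi$. Then $(\psi,\dots,\psi^{(p)})$ solves a linear differential equation with uniformly bounded coefficients.
\end{proof}

The last estimate controls the velocity jumps. It is proved in Appendix~\ref{app:jumps}.

\begin{lemma}\label{lem:jumps}
For $\kappa\in(0,\infty]$ let $\Psi(r)=\min(r,\sqrt{\kappa r})$, with $\Psi(r)=r$ if $\kappa=\infty$. Suppose that an execution stays in a compact set $\Omega$ and has finitely many events during an interval $I\subseteq[0,T]$. Then
\[
\sum_{t\in I}\Psi(|\Delta v(t)|)\le c\,(\Psi(1)+|I|),
\]
where $c$ depends on $\Omega$ and $T$, but not on $\delta$ or $\kappa$.
\end{lemma}

\subsection{Zeno}\label{sec:zeno}

\subsubsection{A uniform bound on the number of events}

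\begin{theorem}\label{thm:window}
For every compact $\Omega\subset T\Q$ there is an integer $N$, independent of $\delta\in(0,1]$, with the following property. An execution of $\Hd$ has at most $N$ events in any interval of length at most $\delta/2$ during which it stays in $\Omega$ and has no fast impact.
\end{theorem}

Lemmas~\ref{lem:ballistic} and~\ref{lem:gauss} handle the case where $b$ has a nearly fixed direction. The difficulty is that $b$ may be arbitrarily small, and is itself disturbed by the impacts. We find a range of time scales on which the direction is nevertheless nearly fixed.

\begin{proof}
A \emph{run} is a string of consecutive events in such an interval. Suppose there is a sequence of runs, with possibly varying $\delta$, whose numbers of events tend to infinity. Call such a sequence \emph{long}.

\emph{Step 1: a minimal set of contacts.}
We may assume that the set $Z$ of contacts taking part is the same for all runs. Choose the long sequence so that $|Z|$ is minimal. Then $Z\ne\emptyset$, and there is a fixed $K$ such that
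\begin{equation}\label{eq:K}
\text{each contact of $Z$ is released within any $K$ consecutive events of a run.}
\end{equation}
Otherwise some contact of $Z$ would take part at most once in arbitrarily long subruns, and we could extract a long sequence without it.

Pass to long subruns whose durations tend to zero and whose positions converge to some $q_*$. A contact outside $Z$ belongs either to every mode of the run or to none. We may assume that the set $B$ of contacts of the first kind is fixed. The runs are then in the $(B,Z)$ chart at $q_*$, and $G\to G_*$ uniformly.

Call $[t_0,t_1]$ \emph{full} if it lies in the time span of the run, $t_0$ is a release time, and $(t_0,t_1]$ contains at least $K$ events. Every contact of $Z$ touches during the first $K$ of these events, so Lemma~\ref{lem:ballistic}(a) bounds the whole vector $u(t_0)$. Equation~\eqref{eq:energy} and Gronwall's inequality carry the bound forward, and each $x_i$ vanishes somewhere in the interval. Thus on every full interval
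\begin{equation}\label{eq:full}
E:=\sup_{[t_0,t_1]}(|x|+|u|)\le c\int_{t_0}^{t_1}|b| .
\end{equation}

\emph{Step 2: many time scales.}
Mark a set of release times, with cardinality tending to infinity, so that at least $K$ events separate any two marks. Repeatedly bisect the convex hull of the marks and retain a half containing at least half of them, stopping while two or more remain. The number of steps tends to infinity. Let $t_\circ$ be a surviving mark.

The successive hulls have lengths $d_{j+1}\le d_j/2$, and the $j$th contains a mark whose distance from $t_\circ$ lies in $[d_j/2,d_j]$. Keep the even $j$, and then the more frequent side of $t_\circ$. We obtain marks on one side of $t_\circ$ at distances
\[
s_1>\dots>s_\ell>0,\qquad s_{i+1}\le s_i/2,\qquad\ell\to\infty .
\]
We may assume that the side is the same along the sequence, and that $\zeta(t_\circ)$ converges.

\emph{Step 3: an analytic reference.}
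Let $\bar\zeta$ solve $\dot{\bar\zeta}=Y(0,0,\bar\zeta)$ with $\bar\zeta(t_\circ)=\zeta(t_\circ)$, and put $\bar b=b(0,0,\bar\zeta)$. By Lemma~\ref{lem:taylor}, with a fixed $p$ and a uniform constant,
\begin{equation}\label{eq:poly}
\bar b(t_\circ+s)=\sum_{j\le p}\alpha_js^j+O\big(|s|\,m(|s|)\big),\qquad m(s):=\max_{j\le p}|\alpha_j|s^j .
\end{equation}
Consider a full interval of length $s$ with $t_\circ$ as one endpoint. Gronwall's inequality, applied from $t_\circ$ in the appropriate direction, gives $|\zeta-\bar\zeta|\le csE$. So $|b-\bar b|\le cE$, and \eqref{eq:full} becomes $E\le cs\,(m(s)+E)$. Since $s\to0$,
\begin{equation}\label{eq:close}
E+\sup|b-\bar b|\le c\,s\,m(s)
\end{equation}
on that interval. A released contact opens, so $E>0$. In particular the $\alpha_j$ are not all zero.

\emph{Step 4: a fixed direction.}
The values of $s$ at which two given nonzero monomials $|\alpha_j|s^j$ are within a factor $\ell$ of each other form an interval whose endpoints have ratio at most $\ell^2$. It contains $O(\log\ell)$ of the $s_i$. There are boundedly many such intervals, so some component of their complement contains a number of the $s_i$ that tends to infinity. On that component one monomial, whose degree $j$ we may take to be fixed, exceeds all others by a factor $\ell$.

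The corresponding marks enclose a long subrun that does not contain $t_\circ$. Along a subsequence, \eqref{eq:poly} gives a fixed unit vector $\beta$ such that, uniformly over the span of the subrun,
\[
\bar b(t)=h(t)\,(\beta+o(1)),\qquad h(t)=|\alpha_j||t-t_\circ|^j=m(|t-t_\circ|)>0 .
\]
Put $r=b-h\beta$. We claim that, uniformly over release times $t_0$ and later times $t$ in this span,
\begin{equation}\label{eq:dir}
|r(t_0)|=o(h(t_0)),\qquad\int_{t_0}^t|r|=o\Big(\int_{t_0}^th\Big).
\end{equation}
If the subrun follows $t_\circ$, apply \eqref{eq:close} to $[t_\circ,t]$ to get $r=o(h)$ pointwise. If it precedes $t_\circ$, apply \eqref{eq:close} to $[t_0,t_\circ]$ to get $|r|=o(h(t_0))$ on $[t_0,t]$. In this case $h$ is nonincreasing, so its mean on $[t_0,t]$ is at least the mean of the same monomial on $[t_0,t_\circ]$, which is $h(t_0)/(j+1)$. This proves \eqref{eq:dir}.

\emph{Step 5: contradiction.}
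By \eqref{eq:dir}, Lemma~\ref{lem:gauss} applies to the subrun. Hence $\lambda^{J(t)}=\lambda^{\C(t)}$ is constant over some $K$ consecutive events. A contact in the support of this vector is released at none of them, so by \eqref{eq:K} the vector is zero. Each $i\in Z$ belongs to one of these sets $\C(t)$, and $\lambda^{\C(t)}=0$ implies $\beta_i\ge0$. Thus $\beta\ge0$, and $\beta_k>0$ for some $k$.

Take a release time in the subrun that is followed by at least $K$ more of its events. By \eqref{eq:dir} and Lemma~\ref{lem:ballistic}(b), contact $k$ does not touch during the next $K$ events. This contradicts \eqref{eq:K}.
\end{proof}

\subsubsection{Consequences for executions}

\begin{theorem}\label{thm:nonzeno}
The system $\Hd$ has no Zeno execution, and every maximal execution is defined for all $t\ge0$. For each compact $\Omega_0$ and $T<\infty$ there is $c$, independent of $\delta\in(0,1]$, such that every execution from $\Omega_0$ has at most $c/\delta$ events in $[0,T]$.
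\end{theorem}

\begin{proof}
Consider any initial segment, within $[0,T]$, that has finitely many events. It lies in a fixed compact set by Theorem~\ref{thm:consistent}. A fast impact at $t>0$ raises some $u_i$ from below $-\gamma\delta$ to a nonnegative value, so $|\Delta v|$ is at least a fixed multiple of $\delta$. By Lemma~\ref{lem:jumps} with $\kappa=\infty$ there are $O(1/\delta)$ fast impacts. Cut the segment at these times and at the multiples of $\delta/2$, and apply Theorem~\ref{thm:window} to each piece. The resulting bound does not depend on the segment, and Theorem~\ref{thm:consistent} gives the rest.
\end{proof}

\begin{corollary}\label{cor:tame}
Fix $\delta$ and $T$, and let $X_0$ be the set of admissible states in a compact subanalytic set. Executions from $X_0$ have only finitely many words over $[0,T]$. The map $(t,\xi_0)\mapsto\xi(t)$ on $[0,T]\times X_0$ is subanalytic. Its domain is a finite disjoint union of analytic submanifolds, on each of which the word up to time $t$ is constant and the map is analytic.
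\end{corollary}

\begin{proof}
The words have bounded length by Theorems~\ref{thm:consistent} and~\ref{thm:nonzeno}. Embed $T\Q$ analytically and properly in a Euclidean space, and enclose the executions in a compact subanalytic set. On that set the domains, the resets and the flows over a short fixed time are definable in the o-minimal structure $\R_{\rm an}$. So is $\sigma$, since Lemma~\ref{lem:fa} and Definition~\ref{def:sigma} specify it by first-order formulas in these objects and the analytic data.

Each execution consists of a bounded number of short flows and resets, subject to conditions on $\sigma$. Hence the map and the set on which each word occurs are definable. Analytic cell decomposition \citep{Dries} completes the proof.
\end{proof}

Tensile forces arise only at states that are not clear. Between fast impacts these episodes are short.

\begin{lemma}\label{lem:hold}
For each compact $\Omega$ there are $L$ and $\delta_0>0$ such that, for $\delta\le\delta_0$, every interval of length $L\delta$ spent in $\Omega$ without a fast impact contains a clear time.
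\end{lemma}

\begin{proof}
While the state is not clear and there is no fast impact, each event enlarges the mode, so there are at most $n$ events. If the lemma fails, there is therefore a sequence of flow segments in one mode that are never clear, with durations $\tau\to0$ and $\tau/\delta\to\infty$. We may assume that their initial states converge.

Rescale time to $[0,1]$. By Lemma~\ref{lem:taylor}, along a subsequence each gap either vanishes identically or, after normalization, converges in $C^1$ to a nonzero polynomial. At an interior point that is a root of none of these polynomials, $|u_k|\le ca_k/\tau$ for every $k$. Such a point is eventually clear, a contradiction.
\end{proof}

\subsection{Convergence to Rigid Body Motion}\label{sec:conv}

Many short holds might still add up to a lasting adhesion. The next lemma excludes this.

Consider a sequence of executions and compact intervals $I$ with $|I|\to0$, on which the states converge uniformly to a state $\xi_*$. Call it \emph{quiet} for a set $Z\subseteq\C(\xi_*)$ if only contacts of $Z$ touch during $I$, and $\sup_I|u_Z|=o(|I|)$. Its \emph{load} is $\mu=\lambda_Z(\xi_*)$.

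\begin{lemma}\label{lem:quiet}
For a quiet sequence:
\begin{enumerate}
\item[(a)] if every $\mu_i>0$, then eventually all contacts of $Z$ are closed at the midpoint of $I$;
\item[(b)] if $\delta=o(|I|)$, then $\mu\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:quiet}.

\begin{definition}\label{def:simple}
An impact of a Moreau solution at time $t$ is \emph{simple} if the solution follows one mode $B$, possibly empty, just before $t$, every component of $\lambda_B(t^-)$ is positive, and exactly one other contact touches at $t$.
\end{definition}

This places no condition on liftoff, on grazing, or on a Zeno point at which the velocity is continuous. All the impacts in Theorem~\ref{thm:wedge} are simple.

\begin{theorem}\label{thm:conv}
Fix $\gamma$. Take a sequence $\delta\to0$ and executions $(q^\delta,v^\delta)$ of $\Hd$ whose admissible initial states converge to an admissible state $\xi_0$.
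\begin{enumerate}
\item[(a)] Every subsequence has a further subsequence that converges to a dissipative solution from $\xi_0$. Positions converge locally uniformly, and velocities converge at every time at which the limit has no impact.
\item[(b)] If every impact in $(0,T)$ of the Moreau solution from $\xi_0$ is simple, then the whole sequence converges to that solution on $[0,T)$ in the same sense.
\item[(c)] If the Moreau solution has finitely many impacts and mode changes in $[0,T]$, then for all small $\delta$ it coincides there with the execution from $\xi_0$, whether or not its impacts are simple.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Work on a bounded time interval and diagonalize. Forces during flows are bounded. By Lemma~\ref{lem:jumps} with $\kappa=\infty$, the velocities and the reactions have uniformly bounded variation. Along a subsequence, $q^\delta\to q$ uniformly, $v^\delta\to v$ at every time by Helly's theorem, and $\Lambda^\delta\to\Lambda$ weakly. Feasibility, \eqref{eq:motion} and the condition on supports pass to the limit.

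Fast impacts have nonnegative impulses, and slow impacts have $|\Delta v|\le c\delta$. Lemma~\ref{lem:jumps} with $\kappa=c\delta$ therefore bounds the negative part of the reaction on any interval:
\begin{equation}\label{eq:neg}
(\Lambda_i^\delta)^-(I)\le c\,(\sqrt\delta+|I|).
\end{equation}
So $\Lambda_i\ge-c\,dt$, and the singular part of $\Lambda$ is nonnegative.

For the density, let $Z=\I(q(t))$. At almost every $t$, the velocity is differentiable and $u_Z=\dot u_Z=0$. The density then equals $\lambda_Z(q(t),v(t))$ on $Z$ and zero elsewhere. Near such a time the executions are in the $(\emptyset,Z)$ chart. There $\zeta$ is uniformly Lipschitz, and by \eqref{eq:energy} $\|u\|$ increases at a bounded rate. Pointwise convergence on fine grids thus gives
\[
\limsup_{\delta\to0}\sup_{[t-s,t+s]}\|u^\delta\|\le\sup_{[t-s,t+s]}\|u\|=o(s)\qquad\text{as }s\to0 .
\]
Letting $s\to0$ slowly enough, we obtain a quiet sequence centered at $t$ with $\delta=o(s)$. By Lemma~\ref{lem:quiet}(b) the density is nonnegative. Hence $\Lambda\ge0$.

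Next suppose that $t_1^\delta\le t_2^\delta$ both tend to $t$, and that $v^\delta(t_j^\delta)\to v_j$. By \eqref{eq:motion}, \eqref{eq:neg} and the fact that resets do not increase speed,
\begin{equation}\label{eq:cone}
M(v_2-v_1)=A^TP,\qquad P\ge0\text{ supported in }\I(q(t)),\qquad|v_2|\le|v_1| .
\end{equation}
By choosing times that approach $t$ slowly, we can apply this to $v(t^-)$, $v(t)$ and $v(t^+)$, in that order. So the jumps of the limit are dissipative. If $v(t^-)=v(t^+)$, the two nonnegative impulses sum to zero by independence, and $v(t)$ has the same value.

If $v_1$ is admissible at $q(t)$, then \eqref{eq:cone} gives $|v_2-v_1|^2=|v_2|^2-|v_1|^2-2P\cdot Av_1\le0$. Therefore
\begin{equation}\label{eq:stay}
t^\delta\to t\ \text{ and }\ v^\delta(t^\delta)\to v_1\text{ admissible}\quad\Longrightarrow\quad v(t^+)=v_1 .
\end{equation}
At $t=0$ this shows that the limit starts from $\xi_0$.

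(b) Take any limit from (a), and suppose that it agrees with the Moreau solution up to a time $t_*<T$. By \eqref{eq:ballard}, the agreement extends past $t_*$ if the two right velocities are equal. If the Moreau solution has no impact at $t_*$, this follows from \eqref{eq:stay}.

Otherwise let $B$ be its incoming mode and $k$ the striking contact. Choose $t'<t_*$ so close to $t_*$ that, from slightly before $t'$ until $t_*$, only $B$ touches and $\lambda_B$ is positive. As in (a) there is a quiet sequence for $B$ centered at $t'$. By Lemma~\ref{lem:quiet}(a), all contacts of $B$ are closed at $t'$ in the executions with small $\delta$.

Those executions then follow $F_B$, with positive forces, until contact $k$ strikes transversally at a time $t^\delta\to t_*$. The impact is fast and its touching set is $B\cup\{k\}$. So the velocities after it converge to Moreau's, and \eqref{eq:stay} applies. Every subsequential limit is therefore the Moreau solution on $[0,T)$.

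(c) By \eqref{eq:ballard} the Moreau solution always follows the mode $\FA$. By analyticity $\FA=\C$ at all but finitely many times in $[0,T]$. For small $\delta$ the admissible states at those exceptional times are clear, and every impact is fast. Then $\sigma$ makes the classical choice at every time.
\end{proof}

\section{Discussion}\label{sec:disc}

\subsection{The Base Assumptions}

The results do not cover friction, massless limbs or mode-dependent forcing, all of which \citet{JBK} admit in restricted forms. Nor do they cover redundant contacts. The constants come from compactness arguments and are not explicit, and we prove no rate of convergence.

Some restriction on impacts is needed in Theorem~\ref{thm:conv}(b). The theorem allows the initial state to vary, and Moreau solutions can depend discontinuously on it at simultaneous impacts \citep{Ballard}.

\subsection{Pseudo-Impulse}

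In the example of Theorem~\ref{thm:wedge}, the predicted time to the next impact is $\theta s$, which tends to zero. Once it falls below $\delta$, the holding rule keeps the particle on the wall it has just struck. The particle slides to the apex, stops, and falls away.

We use a velocity threshold in place of the pseudo-impulse also because the pseudo-impulse predicate need not have a solution. For flat constraints and constant inertia, with its parameter equal to $\delta$, it asks for a mode $J\supseteq\IV(\xi)$ with the following property. A touching contact $k$ lies in $J$ exactly when its impulse in mode $J\cup\{k\}$ is nonnegative for at least one of the velocities $u$ and $u+\delta b$. Take
\[
G=\begin{pmatrix}1&-1&3\\-1&3&-4\\3&-4&11\end{pmatrix},\qquad u=(-1,0,0),\qquad\delta b=(-37,41,-117).
\]
The incoming mode $\{2,3\}$ has positive forces $(1,11)/\delta$, and $\IV=\{1,2\}$. In mode $\{1,2,3\}$ the two impulse vectors are $(17,-1,-5)/3$ and $(34,-1,1)$. So $\{1,2\}$ must admit contact 3, while $\{1,2,3\}$ must drop contact 2. The solvability assumed by \citet[Assumption~10]{JBK} can thus fail without friction. Definition~\ref{def:sigma} needs no such assumption.

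\section{Conclusion}\label{sec:conc}

For analytic mechanical systems with nonsingular inertia and independent frictionless contacts, a change of guards suffices to remove Zeno behavior. Over a finite horizon and a compact set of initial states, the resulting model has a finite catalog of behaviors, each described by analytic maps. Its limits as $\delta\to0$ are rigid body motions. The main questions left open are whether a similar rule exists for Coulomb friction and for massless limbs, and how far the bound $c/\delta$ on the number of events can be lowered.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:fa}}\label{app:fa}

Order $\R[[t]]$ by the sign of the lowest nonzero coefficient. Given a formal state curve through $\xi$, consider $0\le\lambda\perp w=b+G\lambda\ge0$ on $\C(\xi)$, with data evaluated along the curve. A positive definite complementarity problem has exactly one solution \citep{Cottle}, and this first-order statement holds over every real closed field. The principal minors of $G$ have positive constant terms, so by Cramer's rule the solution lies in $\R[[t]]$.

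Suppose two curves agree modulo $t^j$. The difference $e=\lambda-\lambda'$ of their solutions satisfies $e\cdot(w-w')\le0$, that is,
\[
e^TGe\le-e\cdot\big(b-b'+(G-G')\lambda'\big).
\]
If $e\ne0$, the left side is positive and has order $2\operatorname{ord}e$, while the right side has order at least $j+\operatorname{ord}e$. Thus $e=0$ modulo $t^j$. Integration raises the order by one, so Picard iteration yields exactly one formal solution of \eqref{eq:motion} with these complementarity conditions.

Let $J=\{i\in\C(\xi):w_i=0\}$. Then $\lambda$ vanishes off $J$, and the formal solution is the Taylor series of the flow of $F_J$. For $k\in\C(\xi)\setminus J$ the series $\ddot a_k=w_k$ is positive. By analyticity $J$ has the required properties. Conversely, the flow of any mode with those properties is a formal solution for which that mode equals $\{i\in\C(\xi):w_i=0\}$. \qed

\subsection{Velocity Jumps}\label{app:jumps}

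The next lemma says that the velocity cannot change quickly without dissipation.

\begin{lemma}\label{lem:osc}
Take a uniformly bounded sequence of right-continuous, piecewise smooth paths with $du=b\,dt+G\,d\Lambda$, where $\Lambda_i$ is concentrated on $\{u_i=0\}$. Suppose that $G$ converges uniformly to a constant positive definite matrix, and that
\[
\int(|b|+|\dot G|)\,dt+\sum\|\Delta u\|^2\to0 .
\]
Then the oscillation of $u$ tends to zero.
\end{lemma}

\begin{proof}
We may assume that the initial values converge to some $u_*$. By \eqref{eq:energy}, $\|u\|\to\|u_*\|$ uniformly. Let $\eta>0$ be less than half of every nonzero $|u_{*i}|$, and suppose that there is a first time $t$ with $|u(t)-u_*|\ge\eta$.

The jumps are $o(1)$. So up to and including $t$, we have $u_i\ne0$ whenever $u_{*i}\ne0$, and hence $u_*\cdot d\Lambda=0$. By \eqref{eq:momentum}, $u_*^TG^{-1}u(t)\to\|u_*\|^2$. Expanding the square gives $\|u(t)-u_*\|\to0$, a contradiction.
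\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jumps}]
Speeds are bounded. After cutting $I$ into boundedly many pieces, we may therefore work in one of finitely many fixed charts with $B=\emptyset$. For $S\subseteq Z$ let $r_S^2=u_S^TG_{SS}^{-1}u_S$. This is the squared length of the projection of $v$ onto the normals in $S$, so it increases with $S$.

We prove by induction on $|S|$ that if every impact in $(t_0,t_1)$ resets into a subset of $S$, then
\begin{equation}\label{eq:ind}
\sum_{t_0<t<t_1}\Psi(|\Delta v|)\le c\,\big(\Psi(r_S(t_0))+t_1-t_0\big).
\end{equation}
This is trivial for $S=\emptyset$, and for $S=Z$ it implies the lemma. During flows $r_S$ changes at a bounded rate. At these impacts $r_S^2$ drops by $|\Delta v|^2$.

Put $s_0=t_0$. Let $s_{j+1}$ be the first impact time by which the reset modes used after $s_j$ cover $S$, if there is one. We claim that there are fixed $\theta<1$ and $c$ with
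\begin{equation}\label{eq:contract}
r_S(s_{j+1})\le\theta\,r_S(s_j)+c\,(s_{j+1}-s_j).
\end{equation}
If not, there is a sequence of such blocks whose durations are $o(r_S(s_j))$ and for which $r_S(s_{j+1})/r_S(s_j)\to1$. Divide $u_S$ by $r_S(s_j)$, and absorb the bounded flow forces into $b$. The normalized dissipation tends to zero, so by Lemma~\ref{lem:osc} the oscillation does too. But the path starts with norm one, and each of its components vanishes somewhere in the block. This contradiction proves \eqref{eq:contract}.

The function $\Psi$ is nondecreasing and subadditive, with $\Psi(r)\le r$ and $\Psi(\theta r)\le\sqrt\theta\,\Psi(r)$. So \eqref{eq:contract} bounds $\sum_j\Psi(r_S(s_j))$ by the right side of \eqref{eq:ind}. The impacts strictly inside a block, and those after the last complete block, use a proper subset of $S$. The induction hypothesis applies to them. The impact at $s_{j+1}$ has $|\Delta v|\le r_S(s_j)+c\,(s_{j+1}-s_j)$. Summing proves \eqref{eq:ind}.
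\end{proof}

\subsection{Proofs Supporting Theorem~\ref{thm:conv}}\label{app:quiet}

We use the $(\emptyset,Z)$ chart. Along a quiet sequence $b\to\beta$ and $G\to G_*$ uniformly, and $\mu=-G_*^{-1}\beta$. By \eqref{eq:momentum},
\begin{equation}\label{eq:flight}
d(G^{-1}u)_i=(-\mu_i+o(1))\,dt\qquad\text{while contact $i$ is not closed.}
\end{equation}

\begin{lemma}\label{lem:middle}
For a quiet sequence, let $U>0$ satisfy $\sup_I|u|\le U=o(|I|)$. Suppose there is a fixed $\Theta$ such that every contact of $Z$ touches in every closed subinterval of length $\Theta U$. Then $\sup|u|=o(U)$ on the middle third of $I$.
\end{lemma}

\begin{proof}
Take any times in the middle thirds as origins. Divide time and velocity by $U$, and the gaps by $U^2$. The rescaled intervals exhaust $\R$, and $|u|\le1$ and $0\le x_i\le\Theta$. We must show that $u(0)\to0$.

The quantity $V=\frac12\|u\|^2+\mu\cdot x$ is bounded. By \eqref{eq:energy}, $\dot V=o(1)$ during flows, and $V$ drops by $\frac12\|\Delta u\|^2$ at impacts. Choose $S\to\infty$ so slowly that $[-S,S]$ lies in the rescaled interval and the flow term has absolute integral $o(1)$ over it. The total dissipation on $[-S,S]$ is then bounded.

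\emph{Claim: if subintervals of $[-S,S]$ have length tending to infinity and dissipation tending to zero, then $(x,u)\to0$ at their midpoints.}

Recenter at the midpoints. By Lemma~\ref{lem:osc}, applied on shrinking intervals, the paths are asymptotically equicontinuous. So a subsequence converges locally uniformly to a bounded path on $\R$ with $u$ continuous, $\dot x=u$ and $V$ constant. By \eqref{eq:flight}, $(G_*^{-1}u)_i$ has derivative $-\mu_i$ wherever $u_i\ne0$. Hence for each $s$ and all $s'$ near $s$,
\begin{align*}
\tfrac12\|u(s')-u(s)\|^2&=\tfrac12\|u(s')\|^2-\tfrac12\|u(s)\|^2-u(s)^TG_*^{-1}(u(s')-u(s))\\
&=-\mu\cdot\big(x(s')-x(s)-(s'-s)u(s)\big).
\end{align*}
The $C^1$ function $\mu\cdot x$ thus lies locally below each of its tangents, so it is concave. It is bounded on $\R$, so it is constant. The same identity now makes $u$ locally constant, and $u=0$ because $x$ is bounded. Each $x_i$ vanishes somewhere, so $x=0$. This proves the claim.

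Divide each of $[-S,-S/2]$ and $[S/2,S]$ into $\lfloor\sqrt S\rfloor$ equal pieces, and choose in each a piece of least dissipation. By the claim, $V\to0$ at both midpoints. The dissipation between them therefore tends to zero. Applying the claim to $[-S/2,S/2]$ gives $u(0)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quiet}]
(a) By \eqref{eq:flight} there is a fixed $\Theta$ such that, eventually, every contact of $Z$ touches in each nondegenerate subinterval $I'$ with $|I'|\ge\Theta\sup_{I'}|u|$. Replace $I$ by its middle third for as long as doing so divides $\sup|u|$ by at least three. This does not increase $\sup|u|/|I|$.

If the process stopped for infinitely many members of the sequence, the final intervals would contradict Lemma~\ref{lem:middle}. So eventually it never stops. Then $u=0$ at the common midpoint. Each contact touches in each of the nested intervals, so $x=0$ there too.

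(b) We use induction on $|Z|$, the empty case being trivial. Write $W(I')=\max(\delta,\sup_{I'}|u|)$.

Suppose that, along a subsequence, some contact $i\in Z$ does not touch on subintervals with $W(I')=o(|I'|)$. Then \eqref{eq:flight} gives $\mu_i=0$. These subintervals are quiet for $Z\setminus\{i\}$, and since $\mu_i=0$ their load consists of the remaining entries of $\mu$. The induction hypothesis gives $\mu\ge0$.

Otherwise there is a fixed $\Theta$ such that, eventually, every contact of $Z$ touches in each subinterval with $|I'|\ge\Theta W(I')$. Replace $I$ by its middle third for as long as doing so divides $W$ by at least three. This stops, because $W\ge\delta$, at an interval with $W=o(|I|)$. By Lemma~\ref{lem:middle}, $u=o(W)$ on its middle third. Since the process stopped, $\delta>W/3$. We have found intervals on which
\[
u=o(\delta),\qquad|I|/\delta\to\infty .
\]
Their interiors contain no fast impact.

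By Lemma~\ref{lem:gauss} with $h=1$, we can shrink these intervals, keeping both properties, so that $\lambda^{J(t)}$ is a fixed vector $\lambda^*\ge0$ and $\lambda^{\C(t)}=\lambda^*$ at events. Let $B$ be its support, and put $w=\beta+G_*\lambda^*$. Then $w_B=0$, every mode visited contains $B$, and every contact in such a mode has $w_i\ge0$. The executions are thus also in the $(B,Z')$ chart with $Z'=\{i\in Z\setminus B:w_i\ge0\}$. In that chart the free acceleration converges uniformly to $w_{Z'}\ge0$.

By Lemma~\ref{lem:hold} the interval contains some $[t_0,t_0+\delta/2]$ with $t_0$ clear. By Theorem~\ref{thm:window} this window has at most $N$ events. Lemma~\ref{lem:ballistic}(b), in the $(B,Z')$ chart with $h=1$, shows that every mode $J$ in the window has $w_J=0$. Since $J\supseteq B$, the force of such a mode tends to $\lambda^*$. So $\dot u=w+o(1)$ during flows, in all components of $Z$.

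One of these flows lasts at least $\delta/(2N+2)$, while $u=o(\delta)$. Hence $w=0$, and $\mu=\lambda^*\ge0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ames et~al.(2006)]{Ames}
A.~D. Ames, H.~Zheng, R.~D. Gregg and S.~Sastry. Is there life after Zeno? Taking executions past the breaking (Zeno) point. \emph{American Control Conference}, 2006.

\bibitem[Ballard(2000)]{Ballard}
P.~Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. \emph{Arch. Ration. Mech. Anal.} 154:199--274, 2000.

\bibitem[Baranyai and V\'arkonyi(2017)]{Baranyai}
T.~Baranyai and P.~L. V\'arkonyi. Zeno chattering of rigid bodies with multiple point contacts. arXiv:1704.03044, 2017.

\bibitem[Brogliato et~al.(2002)]{Brogliato}
B.~Brogliato, A.~A. ten Dam, L.~Paoli, F.~G\'enot and M.~Abadie. Numerical simulation of finite dimensional multibody nonsmooth mechanical systems. \emph{Appl. Mech. Rev.} 55, 2002.

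\bibitem[Burden et~al.(2015)]{Burden}
S.~A. Burden, H.~Gonzalez, R.~Vasudevan, R.~Bajcsy and S.~S. Sastry. Metrization and simulation of controlled hybrid systems. \emph{IEEE Trans. Automat. Control} 60, 2015.

\bibitem[Cottle et~al.(1992)]{Cottle}
R.~W. Cottle, J.-S. Pang and R.~E. Stone. \emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem[Goldfarb and Idnani(1983)]{Goldfarb}
D.~Goldfarb and A.~Idnani. A numerically stable dual method for solving strictly convex quadratic programs. \emph{Math. Programming} 27, 1983.

\bibitem[G\"unt\"urk and Thao(2019)]{Gunturk}
C.~S. G\"unt\"urk and N.~T. Thao. Unrestricted iterations of relaxed projections in Hilbert space: regularization, absolute convergence, and statistics of displacements. Preprint, 2019.

\bibitem[Halm and Posa(2019)]{Halm}
M.~Halm and M.~Posa. Modeling and analysis of non-unique behaviors in multiple frictional impacts. arXiv:1902.01462, 2019.

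\bibitem[Johansson et~al.(1999)]{Johansson}
K.~H. Johansson, M.~Egerstedt, J.~Lygeros and S.~Sastry. On the regularization of Zeno hybrid automata. \emph{Systems Control Lett.} 38, 1999.

\bibitem[Johnson et~al.(2016)]{JBK}
A.~M. Johnson, S.~A. Burden and D.~E. Koditschek. A hybrid systems model for simple manipulation and self-manipulation systems. \emph{Int. J. Robotics Research} 35(11):1354--1392, 2016. arXiv:1502.01538.

\bibitem[L\"otstedt(1982)]{Lotstedt}
P.~L\"otstedt. Mechanical systems of rigid bodies subject to unilateral constraints. \emph{SIAM J. Appl. Math.} 42, 1982.

\bibitem[Maury(2006)]{Maury}
B.~Maury. A time-stepping scheme for inelastic collisions. \emph{Numer. Math.} 102:649--679, 2006.

\bibitem[Moreau(1985)]{Moreau}
J.~J. Moreau. Standard inelastic shocks and the dynamics of unilateral constraints. In \emph{Unilateral Problems in Structural Analysis}, 173--221. Springer, 1985.

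\bibitem[Or and Ames(2011)]{OrAmes}
Y.~Or and A.~D. Ames. Stability and completion of Zeno equilibria in Lagrangian hybrid systems. \emph{IEEE Trans. Automat. Control} 56, 2011.

\bibitem[Pace and Burden(2016)]{PaceBurden}
A.~M. Pace and S.~A. Burden. Piecewise-differentiable trajectory outcomes in mechanical systems subject to unilateral constraints. arXiv:1610.05645, 2016.

\bibitem[Paoli(2010)]{Paoli}
L.~Paoli. Time-stepping approximation of rigid-body dynamics with perfect unilateral constraints. I: The inelastic impact case. \emph{Arch. Ration. Mech. Anal.} 198, 2010.

\bibitem[Shen and Pang(2005)]{ShenPang}
J.~Shen and J.-S. Pang. Linear complementarity systems: Zeno states. \emph{SIAM J. Control Optim.} 44, 2005.

\bibitem[Stewart(1998)]{Stewart}
D.~E. Stewart. Convergence of a time-stepping scheme for rigid-body dynamics and resolution of Painlev\'e's problem. \emph{Arch. Ration. Mech. Anal.} 145, 1998.

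\bibitem[Sussmann(1982)]{Sussmann}
H.~J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. \emph{J. Differential Equations} 43, 1982.

\bibitem[van den Dries and Miller(1996)]{Dries}
L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996.

\bibitem[van der Schaft and Schumacher(1998)]{Schaft}
A.~J. van der Schaft and J.~M. Schumacher. Complementarity modeling of hybrid systems. \emph{IEEE Trans. Automat. Control} 43, 1998.

\end{thebibliography}
\end{document}
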